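\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scap}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Laplacian regularization saves exactly one dimension:\\
minimax rates for arbitrary input distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
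\maketitle

\begin{abstract}
Kernel Laplacian methods learn the first eigenfunctions of the diffusion
operator of the data from unlabelled points. They are designed for problems in
which these eigenfunctions are smooth, although the distribution itself may be
rough or singular. We determine the minimax risk of such problems. Suppose that
the eigenfunctions have Sobolev smoothness $m\ge 2d$, and that their eigenvalues
are at most $\Lambda$ and lie below a spectral gap. Then, with no further
condition on the distribution on $[0,1]^d$, $n$ unlabelled points recover them
with squared error $n^{-1}(\Lambda n)^{(d-1)/(2m+d-1)}$, up to an additive
$\log(n)/n$. For fixed $\Lambda$, this is the rate of nonparametric regression
in dimension $d-1$. It becomes parametric as the clusters separate. We prove a
matching lower bound, and deduce how many unlabelled points semi-supervised
learning needs in order to learn at the parametric rate in the labels. The main
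tool is a Weyl-type bound for any measure that admits a smooth eigenfunction.
\end{abstract}

The low-density separation hypothesis states that the function to learn varies
mostly where data are rare. Cabannes, Pillaud-Vivien, Bach and Rudi \cite{CPBR}
gave it a precise form: the target is a combination of the first eigenfunctions
of the diffusion operator of the input distribution, and these eigenfunctions
belong to a reproducing kernel Hilbert space (RKHS). This model asks for no lower
bound on a density and for no manifold. That matters, because data with
well-separated clusters are exactly those whose density degenerates.

For a fixed proportion of labels, they proved an excess risk of order
$n_\ell^{-1/2}+n^{-1/2}$, where $n_\ell$ and $n$ count labels and inputs. As they
point out \cite[Appendix B.3]{CPBR}, kernel ridge regression does as well without
any Laplacian. Their theorem therefore does not say what the hypothesis is worth.

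We show that it is worth one dimension. For the Sobolev space of order $m\ge2d$,
for eigenvalues at most $\Lambda$, and for $n_\ell\le n/\log n$, the minimax
excess risk is of order
\begin{equation}\label{eq:rate}
  \frac1{n_\ell}+\frac{(\Lambda n)^{\frac{d-1}{2m+d-1}}}{n}.
\end{equation}
For fixed $\Lambda$, the second term is $n^{-2m/(2m+d-1)}$. An eigenfunction is
thus easier to learn from $n$ unlabelled points than a generic function of the
same smoothness is from $n$ labelled ones. The product $\Lambda n$ bounds the
expected number of points that fall where the eigenfunctions have slope at least
one. The dimension enters the rate only through this number.

\paragraph{Paper organization.}
Section~\ref{sec:laplacian} defines eigenfunctions for a general measure and
explains where the exponent comes from. Section~\ref{sec:filter} describes the
estimator and states the bound on its variance. Section~\ref{sec:stat} states the
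upper and lower bounds. The appendices contain the proofs.

\paragraph{Contributions.}
({\em i}) Analytically, we show that the eigenvalue equation forces a measure to
behave like a $(d-1)$-parameter family of curves, and we quantify this by an
eigenvalue count that needs no condition on critical points
(Proposition~\ref{prop:variance}).
({\em ii}) Statistically, we show that the spectral cut-off estimator of
\cite{CPBR} attains \eqref{eq:rate} (Theorem~\ref{thm:upper}), and that no
estimator improves on it in $n_\ell$, $n$ or $\Lambda$ (Theorem~\ref{thm:lower}).

\paragraph{Related work.}
Regression on Laplacian eigenvectors goes back to \cite{BN}. The kernel estimator
of these eigenvectors was introduced in \cite{PBLRS} and developed in
\cite{CPBR,PB,CB}; for eigenfunctions in the RKHS, \cite{PB} proves a squared
error $O(n^{-1/2})$ for the operator restricted to the leading eigenspace. Sharp
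rates are known for regular densities that are bounded below on a manifold.
The case of $C^2$ densities and $H^1$ loss is treated in \cite{GLV}. Chaubet and
Divol \cite{CD} obtain the squared $L^2$ rate $n^{-2m/(2m+d-2)}$ for densities of
smoothness $m-1$ on a known manifold of dimension $d\ge3$. Our lower bound shows
that this rate fails when only the eigenfunctions are smooth. Graph methods are
known to attain the usual regression rates \cite{GBT,SY}, and gains from
unlabelled data have been proved in other models \cite{Rig,SNZ,Gop}. We know of
no earlier sharp rate for eigenfunctions of arbitrary distributions.

Several ingredients are classical. Reading an elliptic equation as a transport
equation for its coefficient is standard in inverse problems \cite{Ric}, and
measures with a divergence constraint are known to decompose into curves
\cite{Smi}. We use neither result, but they motivate Lemma~\ref{lem:spread}. We
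do use the adaptive partitions of Birman and Solomyak \cite{BS} and the IMS
localization formula \cite{Sim}.

\section{Laplacian regularization without a density}\label{sec:laplacian}

In this section, we set up the problem and give an informal account of
\eqref{eq:rate}.

Let $d\ge2$ and $\X=[0,1]^d$. Let $\rho$ be a distribution on $\X\times[-1,1]$
with marginal $\rho_\X$ and regression function $g_\rho(x)=\E[Y\mid X=x]$. We
observe $n$ unlabelled points $X_i\sim\rho_\X$ and $n_\ell$ labelled pairs
$(X_j',Y_j')\sim\rho$, all independent. The symbols $\norm{\cdot}$,
$\scap{\cdot}{\cdot}$ and $\dist$ refer to $L^2(\rho_\X)$, and integrals are taken
against $\rho_\X$ unless another measure is shown.

\subsection{Eigenfunctions of the diffusion operator}

We call $(\lambda,e)$, with $\lambda\ge0$ and $e\in C^1(\R^d)$, an
\emph{eigenpair} of $\rho_\X$ if
\begin{equation}\label{eq:eigen}
  \int\nabla e\cdot\nabla f=\lambda\int ef
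  \qquad\text{for all }f\in C^1(\R^d).
\end{equation}
This makes sense for every Borel probability measure. For a regular density $p$,
it is the Neumann problem for the diffusion operator
$-p^{-1}\operatorname{div}(p\nabla\,\cdot\,)$. On a submanifold, it describes an
intrinsic eigenfunction extended with zero normal derivative. If $\norm e=1$, then
$\lambda=\int|\nabla e|^2$. A small eigenvalue thus means that $e$ varies only
across regions of small mass.

\subsection{Why one dimension disappears}

The following argument is only a heuristic. For a density $p$,
Eq.~\eqref{eq:eigen} reads
\[
  \nabla e\cdot\nabla p=-(\Delta e+\lambda e)\,p .
\]
This is an ordinary differential equation for $p$ along each gradient line of
$e$. The density can be arbitrarily irregular across these lines, but it is
regular along them. At resolution $h$, the region where $e$ varies is therefore a
bundle of $h^{1-d}$ wires. On a single wire, an eigenfunction can be estimated at
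the parametric rate, which suggests a variance $h^{1-d}/n$. The wires carry a mass
of order $\lambda$, which suggests a squared bias $\lambda h^{2m}$. Balancing the
two gives \eqref{eq:rate}.

A proof has to deal with three difficulties. The mass may sit on a set of any
dimension. Near the critical set of $e$, which may be large, the wires degenerate
and the measure is almost unconstrained. Finally, the noise produced in one region
spreads to all the others through the resolvent.

\section{Spectral filtering with a Sobolev kernel}\label{sec:filter}

In this section, we recall the estimator and state the bound that governs its
variance.

\subsection{The estimator}

For an integer $m>d/2+1$, let $\cH=H^m(\R^d)$ with the inner product
$\scap fg_\cH=\int_{\R^d}f\,(1-\Delta)^mg\diff x$. This is a combination, with
positive coefficients, of the integrals $\int\partial^\gamma f\,\partial^\gamma
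g\diff x$ for $|\gamma|\le m$. The space $\cH$ is the RKHS of a Mat\'ern kernel.
Define
\[
  \hat\Sigma(f,g)=\frac1n\sum_{i=1}^nf(X_i)g(X_i),\qquad
  \hat L(f,g)=\frac1n\sum_{i=1}^n\nabla f(X_i)\cdot\nabla g(X_i).
\]
Given a ridge parameter $\mu>0$ and a threshold $\bar\lambda>0$, proceed as follows.
\begin{enumerate}
\item Find the solutions $\hat e\in\cH$ of
  $\hat L(\hat e,\cdot)+\mu\scap{\hat e}{\cdot}_\cH=\hat\lambda\,\hat\Sigma(\hat e,\cdot)$
  with $\hat\lambda<\bar\lambda$. Let $\hat E$ be their span, and let $(\hat e_i)$
  be a $\hat\Sigma$-orthonormal basis of $\hat E$.
\item Return $\hat g=\sum_i\big(n_\ell^{-1}\sum_jY_j'\,\hat e_i(X_j')\big)\hat e_i$,
  clipped to $[-1,1]$.
\end{enumerate}
This is the spectral filtering method of \cite{CPBR} with the cut-off filter and
without low-rank approximation. By the representer theorem \cite{Zhou}, the first
step is a matrix eigenproblem of size $n(d+1)$.

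\subsection{Effective dimension}

Define the regularized energy
\begin{equation}\label{eq:energy}
  \cE(f,g)=\int(fg+\nabla f\cdot\nabla g)+\mu\scap fg_\cH,\qquad
  \cE(f)=\norm f_\cE^2=\cE(f,f).
\end{equation}
For an eigenpair $(\lambda,e)$ and a point $x$, define $\zeta_x\in\cH$ by
\begin{equation}\label{eq:zeta}
  \cE(\zeta_x,f)=\nabla e(x)\cdot\nabla f(x)-\lambda e(x)f(x)
  \qquad\text{for all }f\in\cH.
\end{equation}
This function measures the influence of a sample at $x$ on the estimate of $e$.
By \eqref{eq:eigen}, $\E\zeta_X=0$. The quantity $\E\norm{\zeta_X}^2$ plays the
role of the effective dimension in kernel ridge regression, which is of order
$\mu^{-d/2m}$ for the uniform distribution. The next result is proved in
Appendix~\ref{app:capacity}.

\begin{proposition}[Effective dimension]\label{prop:variance}
Let $\rho_\X$ be any probability measure on $\X$. Let $(\lambda,e)$ be an
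eigenpair with $\norm e=1$, $\norm e_\cH\le B$ and $\lambda\le\Lambda_0$. If
$m\ge2d$, then for all $\mu>0$,
\[
  \E\norm{\zeta_X}^2\le C\,(\lambda/\mu)^{\frac{d-1}{2m}},
\]
where $C$ depends only on $d,m,B,\Lambda_0$. If $m\ge d+2$, the same bound holds
with $1/\mu$ in place of $\lambda/\mu$.
\end{proposition}

\section{Statistical analysis}\label{sec:statistics}

In this section, we answer quantitative forms of the two questions raised in
\cite[Section 4]{CPBR}.
\begin{enumerate}
\item By how much does low-density separation lower the best possible risk?
\item How many unlabelled points are needed to make full use of $n_\ell$ labels?
\end{enumerate}
Fix an integer $r$ and numbers $B>0$ and $0<\Lambda_0<\Gamma$. The parameter
$\Lambda\in[0,\Lambda_0]$ is free, and no constant below depends on it.

\begin{assumption}[Low-density separation]\label{ass:source}
There are at most $r$ eigenpairs $(\lambda_i,e_i)$, with $(e_i)$ orthonormal in
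$L^2(\rho_\X)$ and $\lambda_i\le\Lambda$, such that $g_\rho\in\Span(e_i)$.
\end{assumption}

\begin{assumption}[Smooth eigenfunctions]\label{ass:smooth}
These eigenfunctions satisfy $\norm{e_i}_\cH\le B$.
\end{assumption}

\begin{assumption}[Spectral gap]\label{ass:gap}
Every $f\in C^1(\R^d)$ orthogonal to all the $e_i$ satisfies
$\norm{\nabla f}^2\ge\Gamma\norm f^2$.
\end{assumption}

The first two are the source and approximation conditions of \cite{CPBR}. That
paper also assumes a compact resolvent, which gives the third for some
$\Lambda_0<\Gamma$ once the last eigenspace is included in full. We write
$\mathcal P(\Lambda)$ for the set of distributions $\rho$ that satisfy the three
assumptions.

\begin{theorem}[Convergence rates]\label{thm:upper}
Let $m\ge2d$. There are constants $C_0$ and $C$, depending only on
$d,m,r,B,\Lambda_0,\Gamma$, with the following property. For $n\ge2$, run the
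estimator with $\bar\lambda=(\Lambda_0+\Gamma)/2$ and
\begin{equation}\label{eq:mu}
  \mu=C_0\,\frac{\log n+(\Lambda n)^{\frac{d-1}{2m+d-1}}}{n}.
\end{equation}
Then, for every $\rho\in\mathcal P(\Lambda)$ and every $n_\ell\ge1$,
\begin{equation}\label{eq:upper}
  \E\sum_i\dist(e_i,\hat E)^2\le C\mu,
  \qquad\qquad
  \E\norm{\hat g-g_\rho}^2\le\frac{4r}{n_\ell}+C\mu .
\end{equation}
If $m\ge d+2$, the same holds with $\Lambda$ replaced by $1$ in \eqref{eq:mu}.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m>d/2+1$, $r\ge2$ and $B\ge B_0(d,m,\Gamma)$. There is $c=c(d,m,\Gamma)>0$
such that, for all $1\le n_\ell\le n$ and all $\Lambda\in[0,\Lambda_0]$,
\[
  \inf_{\tilde g}\ \sup_{\rho\in\mathcal P(\Lambda)}\E\norm{\tilde g-g_\rho}^2
  \ \ge\ c\,\bigg(\frac1{n_\ell}+\frac{(\Lambda n)^{\frac{d-1}{2m+d-1}}}{n}\bigg),
\]
where the infimum is over all estimators.
\end{theorem}

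The proofs are in Appendices~\ref{app:consistency} and~\ref{app:lower}. The two
bounds match as soon as $n_\ell\le n/\log n$, or
$\Lambda n\ge(\log n)^{(2m+d-1)/(d-1)}$.

For the first question, take $\Lambda>0$ fixed. The hypothesis then lowers the
dimension in the minimax rate from $d$ to $d-1$, and it does so even when
$n_\ell=n$. Table~\ref{tab:rates} places this between the two known rates. As
$\Lambda$ decreases the rate improves further. For $\Lambda\le1/n$, which includes
disconnected clusters, the risk is $O(1/n_\ell+\log(n)/n)$ in every dimension.

\begin{table}[h]
\centering
\caption{Minimax squared $L^2$ error for a function of smoothness $m$.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Function & Data & Input distribution & Rate\\
\midrule
generic \cite{Sto} & $n$ labelled & uniform & $n^{-2m/(2m+d)}$\\
eigenfunction (this paper) & $n$ unlabelled & arbitrary & $n^{-2m/(2m+d-1)}$\\
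eigenfunction \cite{CD}, $d\ge3$ & $n$ unlabelled & smooth positive density & $n^{-2m/(2m+d-2)}$\\
\bottomrule
\end{tabular}
\end{table}

For the second question, assume $n_\ell\le n/\log n$. The risk $O(1/n_\ell)$ is
then achievable if and only if
\[
  n\gtrsim n_\ell\,(\Lambda n_\ell)^{\frac{d-1}{2m}} .
\]
A learner without unlabelled data is subject to Theorem~\ref{thm:lower} with
$n=n_\ell$. For fixed $\Lambda>0$, it is slower by a power of $n_\ell$.

The purely unsupervised bound in \eqref{eq:upper} is also sharp, up to its
$\log(n)/n$ term. Indeed, given an $r$-dimensional space of functions and $n$
labelled pairs, the estimator of \cite{FW} comes within $O(r/n)$ of the best
function of that space, for every distribution with bounded labels. A better
estimate of the eigenspace would thus contradict Theorem~\ref{thm:lower} with
$n_\ell=n$, once $\Lambda n$ exceeds a constant.

\section{Conclusion}

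When a smooth function is an eigenfunction of the diffusion operator, it
constrains the distribution of the data along one direction at each non-critical
point. We have shown that the kernel Laplacian exploits this constraint without
being told about it, and that nothing more can be gained in the worst case.

The result has limits. The constants depend on $d$, so the theorems describe
exponents and do not give a sample size polynomial in the dimension. The lower
bound holds for all $m>d/2+1$, but we match it only for $m\ge2d$, or for
$m\ge d+2$ when $\Lambda$ is fixed. We do not know whether \eqref{eq:rate} remains
correct below these thresholds, nor which low-rank approximations preserve it.

\appendix

\section{Central quantities}\label{app:central}

This section fixes notation and recalls an approximation result. In
Appendices~\ref{app:central} to~\ref{app:consistency} we assume $m\ge d+2$, and the
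constants $C,c>0$ depend only on $d,m,r,B,\Lambda_0,\Gamma$. We set
\[
  \beta=\frac{d-1}{2m},\qquad\alpha=\frac d{2m-2},\qquad\text{so that}\qquad
  \beta<\alpha<\frac12 .
\]
Since $m>d/2+2$, the Sobolev embedding gives
$\norm f_{C^2(\R^d)}\le C\norm f_\cH$.

For nonnegative quadratic forms $q$ and $q'$, let $N(q>q')$ be the largest
dimension of a subspace on which $q(f)>q'(f)$ for all $f\neq0$. We only use this
when $q'$ is a squared Hilbert norm and $q$ is compact. Then $N(q>q')$ is the
number of eigenvalues of $q$ above one. It is also the least codimension of a
subspace on which $q\le q'$.

\begin{lemma}[Adaptive partitions \cite{BS}]\label{lem:BS}
Let $\nu$ be a measure on $\X$ of mass at most $M$, let $k>d/2$ be an integer, and
let $0<\tau\le M$. There is a partition of $\X$ into at most $C(M/\tau)^{d/2k}$
cubes, and a linear map $P$ into the piecewise polynomials of degree less than
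$k$, such that $\int(f-Pf)^2\diff\nu\le C\tau\norm f_{H^k}^2$ for all $f\in H^k$.
Consequently, for every $\tau>0$,
\begin{align}
  N\Big(\int f^2\diff\nu>\tau\norm f_\cH^2\Big)&\le C(M/\tau)^{d/2m},\label{eq:BS0}\\
  N\Big(\int(f^2+|\nabla f|^2)\diff\nu>\tau\norm f_\cH^2\Big)&\le C(M/\tau)^{\alpha}.\label{eq:BS1}
\end{align}
\end{lemma}

\begin{proof}
Starting from $\X$, split a dyadic cube $Q$ of side $t$ whenever
$\nu(Q)t^{2k-d}>\tau$. At most $\min(t^{-d},Mt^{2k-d}/\tau)$ cubes of side $t$ are
split, and these numbers sum to at most $C(M/\tau)^{d/2k}$. On each final cube,
let $Pf$ be the projection of $f$ on polynomials in $L^2(Q,\diff x)$. The
Sobolev--Poincar\'e inequality gives
$\sup_Q|f-Pf|^2\le Ct^{2k-d}\int_Q|\nabla^kf|^2\diff x$, and we sum over $Q$.

For \eqref{eq:BS0}, take $k=m$ and restrict to $Pf=0$. For \eqref{eq:BS1}, take
$k=m-1$ and restrict to $Pf=P\partial_1f=\dots=P\partial_df=0$. When $\tau\ge CM$,
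both counts vanish by the Sobolev embedding.
\end{proof}

\section{Capacity analysis}\label{app:capacity}

This section proves Proposition~\ref{prop:variance}. We sort points by the size of
$\nabla e$. Where it is not too small, a function of low energy cannot concentrate
on a small cube (Lemma~\ref{lem:spread}), and this saves one dimension in the
eigenvalue count (Lemma~\ref{lem:weyl}). We then show that the rest of the space
affects such a region through few degrees of freedom (Lemma~\ref{lem:local}).

For $a\in(0,1]$, let $\Omega_a=\{x\in\X:|\nabla e(x)|\ge a\}$. Markov's inequality
gives
\begin{equation}\label{eq:markov}
  \rho_\X(\Omega_a)\le\lambda/a^2 .
\end{equation}
We fix a smooth function $\chi_a:\R^d\to[0,1]$ that equals one near $\Omega_a$, is
supported in $[-1,2]^d\cap\{|\nabla e|\ge a/2\}$, and satisfies
$|\partial^\gamma\chi_a|\le Ca^{-|\gamma|}$ for $|\gamma|\le m$. Because $\nabla e$
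is Lipschitz, one can take a mollified indicator of the $ca$-neighborhood of
$\Omega_a$.

\subsection{Spreading along gradient lines}

\begin{lemma}\label{lem:spread}
Let $a\in(0,1]$, and let $g\in C^1(\R^d)$ vanish on $\X\setminus\Omega_a$. For
every cube $Q\subset\X$ of side $t$,
\[
  \int_Qg^2\le Ct\,\big(\norm g\,\norm{\nabla g}+a^{-1}\norm g^2\big).
\]
\end{lemma}

\begin{proof}
The claim is immediate if $t\ge ca$ or if $Q$ misses $\Omega_a$. Otherwise pick
$x_0\in Q$ with $b=|\nabla e(x_0)|\ge a$. There is a ball $U$ centered at $x_0$, of
radius proportional to $a$, on which $b/2\le|\nabla e|\le2b$. For $c$ small, there
is a smooth $\eta:\R^d\to[0,1]$ supported in $U$, equal to one on $Q$, with
$|\nabla\eta|\le C/a$.

The set $e(Q)$ lies in an interval of length $Cbt$. Choose a nondecreasing
$\psi\in C^1(\R)$ with $\psi'=1$ on this interval and $|\psi|\le Cbt$. Adding a
constant to $\psi$, we can also arrange that $e(x_0)\psi\le0$ everywhere. On $U$ we
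then have
\[
  e\,\psi(e)\le(e-e(x_0))\,\psi(e)\le Cb^2t .
\]
Apply \eqref{eq:eigen} to $f=\psi(e)(\eta g)^2$. This gives
\begin{align*}
  \int\psi'(e)|\nabla e|^2(\eta g)^2
  &=\lambda\int e\,\psi(e)(\eta g)^2-2\int\psi(e)\,\eta g\,\nabla e\cdot\nabla(\eta g)\\
  &\le Cb^2t\,\big(\norm g^2+\norm g\,\norm{\nabla(\eta g)}\big).
\end{align*}
The left side is at least $\frac{b^2}4\int_Qg^2$, and
$\norm{\nabla(\eta g)}\le\norm{\nabla g}+Ca^{-1}\norm g$.
\end{proof}

\subsection{A Weyl bound in dimension \texorpdfstring{$d-1$}{d-1}}

\begin{lemma}\label{lem:weyl}
Let $\kappa>0$, $a\in(0,1]$ and $0<\sigma\le a^2$. With $M=\rho_\X(\Omega_{a/2})$,
\[
  N\Big(\int_{\Omega_a}f^2>\sigma\cE(f)\Big)
  \le C_\kappa\,\sigma^{-\frac12-\kappa}\Big(\frac M{\mu\sigma}\Big)^{\beta}.
\]
\end{lemma}

\begin{proof}
Let $W\subset\cH$ be a subspace of finite dimension $J\ge1$ on which the strict
inequality holds. Fix an integer $K\ge1/(2\kappa)$, write $\chi=\chi_a$, and for
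$f\in W$ put $g=\chi^Kf$. Then $\norm g^2\ge\sigma\cE(f)$. Hence $\chi^KW$ has
dimension $J$ in $L^2(\rho_\X)$, and
\begin{equation}\label{eq:W}
  \norm f^2+\norm{\nabla f}^2+\mu\norm f_\cH^2\le\sigma^{-1}\norm g^2 .
\end{equation}

H\"older's inequality gives
$\norm{\chi^{K-1}f}\le\norm g^{1-1/K}\norm f^{1/K}\le\sigma^{-\kappa}\norm g$.
Since $a^{-1}\le\sigma^{-1/2}$, it follows that
$\norm{\nabla g}\le C_\kappa\sigma^{-1/2-\kappa}\norm g$. By Lemma~\ref{lem:spread}
at level $a/2$, every cube $Q$ of side $t_Q$ satisfies
\begin{equation}\label{eq:spread}
  \int_Qg^2\le C_\kappa\,t_Q\,\sigma^{-1/2-\kappa}\norm g^2
  \qquad\text{for all }g\in\chi^KW .
\end{equation}

We have $\norm g^2\le CM\norm f_\cH^2$, so \eqref{eq:W} forces $\mu\sigma\le CM$.
We can therefore apply Lemma~\ref{lem:BS} with $\nu=\chi^{2K}\rho_\X$, $k=m$ and
$\tau=c\mu\sigma$. It gives a partition $\mathcal Q$ with
$|\mathcal Q|\le C(M/(\mu\sigma))^{d/2m}$. Let $V\subset L^2(\rho_\X)$ be the space
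of products of $\chi^K$ with piecewise polynomials of degree less than $m$ on
$\mathcal Q$. For $c$ small, \eqref{eq:W} shows that $\dist(g,V)\le\norm g/2$ for
all $g\in\chi^KW$.

Take an orthonormal basis $(g_i)$ of $\chi^KW$, and an orthonormal basis $(v_l)$
of $V$ in which each element is supported in a single cube. Each cube supports at
most $C$ of them. Summing first over $l$, and then first over $i$,
\[
  \frac34J\le\sum_{i,l}\scap{g_i}{v_l}^2
  =\sum_l\ \max_{g\in\chi^KW,\ \norm g=1}\scap g{v_l}^2
  \le C_\kappa\,\sigma^{-1/2-\kappa}\sum_{Q\in\mathcal Q}t_Q ,
\]
where the last step uses \eqref{eq:spread}. Finally $\sum_Qt_Q^d=1$, so
$\sum_Qt_Q\le|\mathcal Q|^{1-1/d}\le C(M/(\mu\sigma))^\beta$.
\end{proof}

\subsection{Localization of the resolvent}

For $\phi\in L^2(\rho_\X)$, define $u=u_\phi\in\cH$ by $\cE(u,f)=\scap\phi f$ for
all $f\in\cH$. Set
\[
  q_a(\phi)=\int_{\Omega_a}(u^2+|\nabla u|^2),\qquad
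  n_a(s)=N\big(q_a(\phi)>s\norm\phi^2\big).
\]
Since $\norm u^2\le\cE(u)=\scap\phi u$, we have
\begin{equation}\label{eq:apriori}
  q_a(\phi)\le\cE(u)\le\norm\phi\,\norm u\le\norm\phi^2 .
\end{equation}

\begin{lemma}\label{lem:local}
There is $c\in(0,1/4]$ such that, for all $a,s\in(0,1]$ and $\sigma=ca^2s$,
\[
  n_a(s)\le2\,N\Big(\int_{\Omega_{a/2}}f^2>\sigma\cE(f)\Big)+C\sigma^{-d/2}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the count on the right, and write $\chi=\chi_a$. We have
$q_a(\phi)\le\cE(\chi u)$. The identity
$|\nabla(\chi u)|^2=\nabla u\cdot\nabla(\chi^2u)+u^2|\nabla\chi|^2$ gives
\begin{equation}\label{eq:IMS}
  \cE(\chi u)=\scap\phi{\chi^2u}+\int u^2|\nabla\chi|^2
  +\mu\big(\norm{\chi u}_\cH^2-\scap u{\chi^2u}_\cH\big).
\end{equation}
We make each of the three terms small by imposing linear conditions on $\phi$.

\emph{First term.} The map $f\mapsto\chi f$ from $(\cH,\cE)$ to $L^2(\rho_\X)$ has
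at most $J$ singular values above $\sqrt\sigma$. If $\phi$ is orthogonal to the
corresponding singular vectors, then
$\scap\phi{\chi f}\le\sqrt\sigma\norm\phi\norm f_\cE$ for all $f$. Taking
$f=\chi u$ bounds the first term by $\frac12\cE(\chi u)+\frac\sigma2\norm\phi^2$.

\emph{Second term.} Under $J$ linear conditions on $u$, we have
$\int_{\Omega_{a/2}}u^2\le\sigma\cE(u)$. By \eqref{eq:apriori}, the second term is
then at most $C\sigma a^{-2}\norm\phi^2$.

\emph{Third term.} For $|\gamma|\le m$, expand
$(\partial^\gamma(\chi u))^2-\partial^\gamma u\,\partial^\gamma(\chi^2u)$ by
Leibniz's rule. The result is a sum of products
$\partial^{\gamma-\gamma_1}u\,\partial^{\gamma-\gamma_2}u$, with coefficients that
are supported in $[-1,2]^d$ and bounded by $Ca^{-|\gamma_1|-|\gamma_2|}$. The terms
with $|\gamma_1|+|\gamma_2|\le1$ cancel. Cut $[-1,2]^d$ into at most
$C\sigma^{-d/2}$ equal cubes of side at most $\sqrt\sigma$. On each of them, ask
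$u$ to be orthogonal in $L^2(\diff x)$ to the polynomials of degree less than $m$.
Poincar\'e's inequality then gives
\[
  \norm{\partial^{\gamma-\gamma_1}u}_{L^2([-1,2]^d,\,\diff x)}
  \le C\sigma^{|\gamma_1|/2}\norm u_\cH .
\]
As $\sigma\le a^2$, the third term is at most
$C\sigma a^{-2}\mu\norm u_\cH^2\le C\sigma a^{-2}\norm\phi^2$.

Altogether, $q_a(\phi)\le C\sigma a^{-2}\norm\phi^2$ on a subspace of codimension
at most $2J+C\sigma^{-d/2}$. It remains to choose $c\le1/C$.
\end{proof}

\subsection{Ending the proof of Proposition~\ref{prop:variance}}

By \eqref{eq:zeta},
$\scap{\zeta_x}\phi=\cE(\zeta_x,u)=\nabla e(x)\cdot\nabla u(x)-\lambda e(x)u(x)$.
Applying \eqref{eq:eigen} to $f=eu^2$ gives
$\lambda\norm{eu}^2=\norm{u\nabla e}^2+2\scap{eu}{\nabla e\cdot\nabla u}$.
Therefore
\[
  \E\scap{\zeta_X}\phi^2=\norm{\nabla e\cdot\nabla u}^2+\lambda\norm{u\nabla e}^2
  \le C\int|\nabla e|^2(u^2+|\nabla u|^2)\le C\sum_aa^2q_a(\phi),
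\]
where $a$ ranges over $1,\frac12,\frac14,\dots$ We sum over an orthonormal basis of
functions $\phi$. By \eqref{eq:apriori}, the eigenvalues of $q_a$ are at most one,
so
\begin{equation}\label{eq:layers}
  \E\norm{\zeta_X}^2\le C\sum_aa^2\int_0^1n_a(s)\diff s .
\end{equation}

Let $M=\rho_\X(\Omega_{a/4})$. Lemmas~\ref{lem:weyl} and~\ref{lem:local} give
\begin{equation}\label{eq:fine}
  n_a(s)\le C_\kappa(M/\mu)^\beta(a^2s)^{-\frac12-\beta-\kappa}+C(a^2s)^{-d/2}.
\end{equation}
We remove the last term with two cruder bounds. Suppose that
$q_a(\phi)>s\norm\phi^2$. Then \eqref{eq:apriori} gives
$q_a(\phi)>s\mu\norm u_\cH^2$, and also
$\norm u^2\ge\cE(u)^2/\norm\phi^2>s\mu\norm u_\cH^2$. By \eqref{eq:BS1} and
\eqref{eq:BS0},
\begin{equation}\label{eq:crude}
  n_a(s)\le C\big(M/(\mu s)\big)^\alpha
  \qquad\text{and}\qquad n_a(s)\le C(\mu s)^{-d/2m}.
\end{equation}
We combine these with \eqref{eq:fine} through
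$\min(x+y,z)\le x+y^{1-\theta}z^\theta$, valid for $\theta\in[0,1]$.

\emph{Case $m\ge2d$.} Use the first bound of \eqref{eq:crude} with
$\theta=\beta/\alpha$. Since $(1-\theta)d/2=\frac12+\beta$, we get
\[
  n_a(s)\le C_\kappa(M/\mu)^\beta a^{-1-2\beta-2\kappa}s^{-\frac12-2\beta-\kappa}.
\]
Here $\beta\le\frac14-\frac1{4d}$. With $\kappa=\frac1{4d}$, the power of $s$ is
integrable and $1-4\beta-2\kappa>0$. By \eqref{eq:markov}, $M\le16\lambda/a^2$. So
\eqref{eq:layers} yields
\[
  \E\norm{\zeta_X}^2\le C(\lambda/\mu)^\beta\sum_aa^{1-4\beta-2\kapp}
  \le C(\lambda/\mu)^\beta .
\]

\emph{Case $m\ge d+2$.} Use $M\le1$ and the second bound of \eqref{eq:crude} with
$\theta=1-1/d$. This gives
$n_a(s)\le C_\kappa\mu^{-\beta}(a^2s)^{-1/2-\beta-\kappa}$. For
$\kappa=\frac12(\frac12-\beta)$, the integral and the sum in \eqref{eq:layers}
converge, and $\E\norm{\zeta_X}^2\le C\mu^{-\beta}$. \qed

\section{Consistency analysis}\label{app:consistency}

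This section proves Theorem~\ref{thm:upper}. The error on an eigenfunction is, to
first order, the average of the $\zeta_{X_i}$. Proposition~\ref{prop:variance}
controls this average in $L^2(\rho_\X)$ but not in energy, so a perturbation bound
in operator norm would lose the gain. We isolate this term, and show that the
remainder is small in energy.

We may assume that $\mu$ is smaller than any fixed constant, since
\eqref{eq:upper} is trivial otherwise. We take $C_0\ge2$, so that $n\mu\ge1$. We
write $r$ for the actual number of eigenpairs in Assumption~\ref{ass:source}.
Operators, their norms and their traces refer to the Hilbert space $(\cH,\cE)$.
Define
\[
  \cE(A_xf,g)=f(x)g(x)+\nabla f(x)\cdot\nabla g(x),\qquad
  \cE(S_xf,g)=f(x)g(x),\qquad S=\E S_X,
\]
\[
  \Delta_1=\frac1n\sum_{i=1}^nA_{X_i}-\E A_X,\qquad
  \Delta_2=\frac1n\sum_{i=1}^nS_{X_i}-S,\qquad \ell(x)=\trace A_x .
\]
Then $0\preceq S_x\preceq A_x$, $\E A_X\preceq I$ and $\ell(x)\le C/\mu$. For an
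eigenpair $(\lambda,e)$ among the $(\lambda_i,e_i)$, we write
$\zeta=n^{-1}\sum_i\zeta_{X_i}$.

\subsection{Probabilistic inequalities}

\begin{lemma}\label{lem:proba}
For $k\in\{1,2\}$ and $\eta\in(0,1]$,
\[
  \Pbb(\norm{\Delta_k}_{\mathrm{op}}>\eta)\le2e^{-c\eta^2n\mu}
  \qquad\text{and}\qquad\E\norm{\Delta_k\zeta}_\cE^2\le C\mu .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:leverage}
  \E\ell(X)^2\le C/\mu .
\end{equation}
Let $p(s)=\Pbb(\ell(X)>s)$. The operator $\E[A_X\mathbf 1_{\ell(X)>s}]$ has norm at
most one. By \eqref{eq:BS1}, it has at most $C(p(s)/(\mu\sigma))^\alpha$
eigenvalues above $\sigma$. Taking its trace gives $s\,p(s)\le C(p(s)/\mu)^\alpha$,
that is, $p(s)\le C\mu(\mu s)^{-1/(1-\alpha)}$. Since $1/(1-\alpha)<2$, we obtain
$\E\ell(X)^2=\int_0^{C/\mu}2s\,p(s)\diff s\le C/\mu$.

Let $T_x$ stand for $A_x$ or $S_x$, and let $D_i=T_{X_i}-\E T_X$. In
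Hilbert--Schmidt norm, $D_i$ is bounded by $C/\mu$, and its second moment is at
most $C/\mu$ by \eqref{eq:leverage}. Bernstein's inequality in Hilbert space
\cite{Pin} states that independent centered vectors, bounded by $b$ and with total
second moment $v$, satisfy
$\Pbb(\norm{\sum_iD_i}>t)\le2\exp(-t^2/(2v+2bt/3))$. This gives the first claim.

For the second, \eqref{eq:zeta} gives $\cE(\zeta_x,f)^2\le C\cE(A_xf,f)$. Hence
$\norm{\zeta_x}_\cE^2\le C\ell(x)$, and $\zeta_X$ has covariance at most $CI$. Write
$n^2\Delta_k\zeta=\sum_{i,j}D_i\zeta_{X_j}$. Two off-diagonal terms are
uncorrelated unless they involve the same two indices. So
\[
  \E\Big\|\sum_{i\ne j}D_i\zeta_{X_j}\Big\|_\cE^2
  \le2n^2\E\norm{D_1\zeta_{X_2}}_\cE^2
  \le Cn^2\E\norm{D_1}_{\mathrm{HS}}^2\le Cn^2/\mu .
\]
The diagonal terms are independent, with mean $\E[T_X\zeta_X]$. For
$\norm f_\cE=1$, the Cauchy--Schwarz inequality gives
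\[
  \cE(\E[T_X\zeta_X],f)^2\le\E\cE(T_Xf,f)\;\E\cE(T_X\zeta_X,\zeta_X)
  \le C\E\ell(X)^2\le C/\mu .
\]
Their second moment is at most $C\E[(1+\ell(X))^2\ell(X)]\le C/\mu^2$. Therefore
$\E\norm{\Delta_k\zeta}_\cE^2\le C(n^{-2}\mu^{-1}+n^{-3}\mu^{-2})\le C\mu$.
\end{proof}

\subsection{Risk decomposition}

Let $\hat\cE=\hat\Sigma+\hat L+\mu\scap\cdot\cdot_\cH$, so that
\[
  \hat\cE(f,g)=\cE((I+\Delta_1)f,g),\qquad\hat\Sigma(f,g)=\cE((S+\Delta_2)f,g).
\]
The operator $\hat S=(I+\Delta_1)^{-1}(S+\Delta_2)$ is self-adjoint and nonnegative
for $\hat\cE$. The space $\hat E$ is spanned by its eigenvectors with eigenvalue
above $s_0=1/(1+\bar\lambda)$. Let $\hat P$ be the corresponding spectral
projection. Let $\mathcal G$ be the event that $\norm{\Delta_1}_{\mathrm{op}}$ and
$\norm{\Delta_2}_{\mathrm{op}}$ are both at most $\eta$, where $\eta\le1/2$ is a
small constant.

\begin{lemma}\label{lem:decomp}
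On $\mathcal G$, we have $\dim\hat E=r$, and $\delta=e-\hat Pe$ satisfies
\[
  \norm\delta+\norm{\Delta_2\delta}_\cE\le CR_e,\qquad\text{where}\qquad
  R_e=\sqrt\mu+\norm\zeta+\norm{\Delta_1\zeta}_\cE+\norm{\Delta_2\zeta}_\cE .
\]
\end{lemma}

\begin{proof}
On $\mathcal G$, the forms $\cE$ and $\hat\cE$ are within a factor two of each
other, and the quotients $\hat\Sigma(f,f)/\hat\cE(f,f)$ and $\norm f^2/\cE(f)$
differ by at most $4\eta$. The second quotient is at least
$1/(1+\Lambda_0+\mu rB^2)$ on $\Span(e_i)$. By Assumption~\ref{ass:gap}, it is at
most $1/(1+\Gamma)$ on a subspace of codimension $r$. For $\eta$ and $\mu$ small,
the min-max principle shows that exactly $r$ eigenvalues of $\hat S$ exceed $s_0$.

Define $b\in\cH$ by $\cE(b,f)=\mu\scap ef_\cH$, so that
$\norm b_\cE\le\sqrt\mu B$. For all $f\in\cH$, we have
$\hat\cE(e,f)-(1+\lambda)\hat\Sigma(e,f)=\cE(\zeta+b,f)$. This means that
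\[
  (I-(1+\lambda)\hat S)\,e=(I+\Delta_1)^{-1}(\zeta+b)=\zeta+y,
  \qquad y=(I+\Delta_1)^{-1}(b-\Delta_1\zeta).
\]
Let $\psi(s)=1/(1-(1+\lambda)s)$ for $0\le s\le s_0$, and $\psi(s)=0$ for $s>s_0$.
Write $\psi(s)=1+s\psi_1(s)$. Since $\lambda\le\Lambda_0<\bar\lambda$, both $\psi$
and $\psi_1$ are bounded by $C$. Applying $\psi(\hat S)$ to the last display gives
\[
  \delta=\psi(\hat S)(\zeta+y)=\zeta+\psi_1(\hat S)\hat S\zeta+\psi(\hat S)y .
\]
Since $S^2\preceq S$, we have $\norm{S\zeta}_\cE\le\norm\zeta$, and so
$\norm{\hat S\zeta}_\cE\le2\norm\zeta+2\norm{\Delta_2\zeta}_\cE$. It follows that
$\norm{\delta-\zeta}_\cE\le CR_e$. Both bounds follow by the triangle inequality.
\end{proof}

\subsection{Ending the proof of Theorem~\ref{thm:upper}}

Set $R=\sum_iR_{e_i}+\sum_{i,j}|\cE(\Delta_2e_i,e_j)|$. Each term of the second sum
is the deviation of an empirical mean of the bounded function $e_ie_j$, so its
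second moment is at most $C/n$. The choice \eqref{eq:mu} ensures that
$n\mu\ge(\Lambda n)^{\beta/(1+\beta)}$, that is, $(\Lambda/\mu)^\beta\le n\mu$.
Proposition~\ref{prop:variance} then gives
\[
  \E\norm\zeta^2=n^{-1}\E\norm{\zeta_X}^2\le C\mu ,
\]
and the same holds in the case $m\ge d+2$. By Lemma~\ref{lem:proba},
$\E R^2\le C\mu$. For $C_0$ large, that lemma also gives
$\Pbb(\mathcal G^c)\le4/n$. Since $\dist(e_i,\hat E)\le1$ always,
Lemma~\ref{lem:decomp} proves the first bound in \eqref{eq:upper}.

For the second bound, work on $\mathcal G\cap\{R\le c\}$ with $c$ small. The
complement has probability at most $C\mu$ by Markov's inequality, and there the loss
is at most $4$ because of the clipping. By Lemma~\ref{lem:decomp}, the functions
$\hat Pe_i=e_i-\delta_i$ form a basis of $\hat E$ whose Gram matrix in
$L^2(\rho_\X)$ is within $CR$ of the identity. Moreover $\norm{e_i}_\cE$ and
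$\norm{\hat Pe_i}_\cE$ are at most $C$, so
\[
  |\cE(\Delta_2\hat Pe_i,\hat Pe_j)|
  =|\cE(\Delta_2e_i,e_j)-\cE(e_i,\Delta_2\delta_j)-\cE(\Delta_2\delta_i,\hat Pe_j)|
  \le CR .
\]
Hence $|\hat\Sigma(f,f)-\norm f^2|\le CR\norm f^2$ on $\hat E$. The operator
$T=\sum_i\hat e_i\otimes\hat e_i$ on $L^2(\rho_\X)$ is therefore within $CR\le1$ of
the orthogonal projection onto $\hat E$. As $g_\rho\in\Span(e_i)$ and
$\norm{g_\rho}\le1$, we get $\norm{Tg_\rho-g_\rho}\le CR$.

Given the unlabelled points, the estimator before clipping has mean $Tg_\rho$. Its
variance is at most $\norm T_{\mathrm{HS}}^2/n_\ell\le4r/n_\ell$, because
$|Y|\le1$. Clipping does not increase the error, and the second bound follows. \qed

\section{Lower bound}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. For the term $1/n_\ell$, take
$\rho_\X$ a point mass and $Y=\pm1$ with mean $\pm c/\sqrt{n_\ell}$, and apply the
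two-point method. If $\Lambda n\le1$, this term dominates the other one, so we
assume $\Lambda n>1$.

We build two clusters joined by $h^{1-d}$ thin tubes, and perturb the eigenfunction
independently in each tube. All these distributions have Lebesgue densities. We
work in the unit ball with
\[
  \lambda=\varrho^2\Lambda\le\tfrac18,\qquad
  \varrho=\min\big(\tfrac12,(8\Gamma)^{-1/2}\big),
\]
and we rescale at the end.

\subsection{Construction}

For $x=(x_1,x')\in\R\times\R^{d-1}$ with $|x|<1$, set
\[
  s(x)=\frac{2x_1}{1+|x|^2},\qquad y(x)=\frac{2x'}{1-|x|^2}.
\]
The map $x\mapsto(2x,1-|x|^2)/(1+|x|^2)$ sends the ball conformally onto a
hemisphere, with conformal factor in $[1,2]$. It turns $s$ into the first
coordinate, and the level sets of $y$ into meridians about the first axis. So
$(s,y)$ is a diffeomorphism of the ball onto $(-1,1)\times\R^{d-1}$. Each level set
of $y$ is a gradient line $\gamma_y$ of $s$, and joins the two poles
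$(\pm1,0,\dots,0)$. Parametrizing it by $s$, and writing
$w(s)=|\nabla s|^2(\gamma_y(s))$, we have
\begin{equation}\label{eq:w}
  \gamma_y'=\nabla s/w,\qquad1-s^2\le w(s)\le4(1-s^2).
\end{equation}

Let $1/h$ be a positive integer. Cut $[0,1]^{d-1}$ into $J=h^{1-d}$ cubes with
centers $y_j$, and let $D_j=y_j+h[-\frac14,\frac14]^{d-1}$. Fix a smooth function
$\theta$ supported in $(-\frac12,\frac12)^{d-1}$ and equal to one near
$[-\frac14,\frac14]^{d-1}$. Fix a smooth function $\varphi\neq0$ supported in
$(-\frac12,\frac12)$ with $|\varphi'|\le\frac12$. For $\omega\in\{0,1\}^J$, let
\[
  e_\omega=s+h^m\varphi(s)\sum_{j=1}^J\omega_j\,\theta\big((y-y_j)/h\big).
\]
The perturbation is supported in a fixed compact subset of the open ball, and we
extend it by zero. So $\norm{e_\omega}_{C^m(\R^d)}\le C$. Near the tube
$\{y\in D_j\}$, we have $e_\omega=\Phi(s)$ with $\Phi(s)=s+\omega_jh^m\varphi(s)$.
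Note that $\frac12\le\Phi'\le2$ and $|\Phi|\le1$.

For $y\in D_j$, define a probability density $p$ on $(-1,1)$ by
\[
  F(s)=\exp\Big(-\lambda\int_0^s\frac{\Phi}{\Phi'w}\diff t\Big),\qquad
  p=\frac F{Z\,\Phi'w},
\]
where $Z$ is a normalizing constant. Then $F'=-\lambda Z\Phi p$. By \eqref{eq:w},
$F$ tends to zero at $\pm1$ and $F\asymp1$ on $[-\frac12,\frac12]$. Integrating
$F'$ over $\frac12\le|s|<1$, where $\Phi(s)=s$, shows that
\begin{equation}\label{eq:masses}
  Z\asymp\lambda^{-1},\qquad p\asymp\lambda\ \text{ on }[-\tfrac12,\tfrac12],\qquad
  \int_{|s|\ge1/2}p\diff s\ge c .
\end{equation}
To draw $(X,Y)\sim\rho_\omega$, draw $y$ uniformly in $\bigcup_jD_j$, draw $s$ from
$p$, set $X=\gamma_y(s)$, and draw $Y\in\{-1,1\}$ with mean $e_\omega(X)/2$.

\subsection{Checking the assumptions}

\paragraph{Eigenvalue equation.}
On each curve, and for $f\in C^1(\R^d)$, Eq.~\eqref{eq:w} and an integration by
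parts give
\[
  \int_{-1}^1(\nabla e_\omega\cdot\nabla f)(\gamma_y)\,p\diff s
  =\frac1Z\int_{-1}^1F\,(f\circ\gamma_y)'\diff s
  =\lambda\int_{-1}^1\Phi\,(f\circ\gamma_y)\,p\diff s .
\]
Averaging over $y$ shows that $(\lambda,e_\omega)$ is an eigenpair. Taking $f=1$
shows that $e_\omega$ is orthogonal to the constants. By \eqref{eq:masses},
$\norm{e_\omega}\ge c$.

\paragraph{Spectral gap.}
On $[0,1)$, we have $|(\log F)'|\le2\lambda/(1-s)\le1/(2(1-s))$. Hence
$F(s)/F(t)\le\sqrt{(1-s)/(1-t)}$ for $0\le s\le t<1$, and
\[
  p(s)\int_s^1\frac{\diff t}{w(t)p(t)}
  =\frac1{\Phi'(s)w(s)}\int_s^1\Phi'(t)\frac{F(s)}{F(t)}\diff t\le8 .
\]
Let $f\in C^1(\R^d)$ vanish at both poles. Since $|\gamma_y'|=w^{-1/2}$, the
Cauchy--Schwarz inequality gives, for $s\ge0$,
\[
  f(\gamma_y(s))^2\,p(s)\le8\int_0^1|\nabla f|^2(\gamma_y)\,p\diff t .
\]
The same argument applies on $(-1,0]$. Integrating in $s$ and $y$, we obtain
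$\norm f^2\le8\norm{\nabla f}^2$.

Now let $f$ be orthogonal to $1$ and $e_\omega$. Choose $g\in\Span(1,e_\omega)$ such
that $f+g$ vanishes at both poles. By \eqref{eq:eigen},
$\int\nabla f\cdot\nabla g=0$, so
\[
  \norm f^2+\norm g^2\le8\norm{\nabla f}^2+8\lambda\norm g^2 .
\]
Since $\lambda\le1/8$, this gives $\norm f^2\le8\norm{\nabla f}^2$.

\paragraph{Rescaling.}
Multiply $1$ and $e_\omega/\norm{e_\omega}$ by a fixed smooth cut-off equal to one
near the closed ball. Then shrink the ball to radius $\varrho$ and center it in
$\X$. The eigenvalues become $0$ and $\Lambda$, the gap becomes
$1/(8\varrho^2)\ge\Gamma$, and the Sobolev norms are bounded by some
$B_0(d,m,\Gamma)$. So the rescaled $\rho_\omega$ belongs to $\mathcal P(\Lambda)$.
Rescaling changes neither the loss nor the distances below.

\subsection{Ending the proof of Theorem~\ref{thm:lower}}

Flip one coordinate $\omega_j$. This affects only the tube $\{y\in D_j\}$, which
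has mass $1/J$. On each curve of this tube, $\log F$ changes by $O(\lambda h^m)$.
The functions $\Phi$ and $\log\Phi'$ change by $O(h^m)$, and only on
$[-\frac12,\frac12]$, which has mass $O(\lambda)$ by \eqref{eq:masses}. Hence
$\log Z$ changes by $O(\lambda h^m)$. The squared Hellinger distance between the
two laws of $(X,Y)$ is therefore at most $C\lambda h^{2m}/J$.

There are at most $2n$ observations. Choose
\[
  1/h=\big\lceil(C'\Lambda n)^{1/(2m+d-1)}\big\rceil
\]
with $C'$ large. The two laws of the whole sample are then at total variation
distance at most $1/2$.

Let $\nu$ be the uniform distribution on $[-\frac12,\frac12]\times\bigcup_jD_j$ in
the coordinates $(s,y)$. By \eqref{eq:masses}, the input marginal of every
$\rho_\omega$ dominates $c\lambda\nu$. The squared error in $L^2(\nu)$ is a sum over
the tubes, and on each tube the two possible regression functions are at squared
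distance $ch^{2m}/J$. Assouad's lemma \cite[Theorem 2.12]{Tsy} states that, when
neighboring laws are at total variation distance at most $1/2$, any estimator of
$\omega$ misses at least $J/4$ coordinates on average for some $\omega$. Thus
\[
  \inf_{\tilde g}\max_\omega\E_\omega\norm{\tilde g-e_\omega/2}^2
  \ge c\lambda h^{2m}
  \ge c\Lambda(\Lambda n)^{-\frac{2m}{2m+d-1}}
  =c\,\frac{(\Lambda n)^{\frac{d-1}{2m+d-1}}}{n},
\]
which is the second term of the theorem. \qed

\end{document}
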